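# Linear-Time Sensing Matrices for Stable Recovery in Unions of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Gaussian matrix with $m$ rows permits stable recovery near any union of $N$ subspaces of dimension $d<m$, but applying it takes $mn$ operations. We construct a random matrix, independent of the signal model, that can be applied in $O(n)$ operations. It permits stable recovery whenever $m$ is large, $d/m$ is bounded away from one, and $\log N=O(m)$. The guarantee holds for each fixed signal and noise vector with any prescribed constant probability, and it needs no incoherence assumption. The stability constant is within a factor $O(m/(m-d))$ of the one Reeves obtained for Gaussian matrices. The decoder is constrained least squares, which is not efficient in general, followed by a linear-time correction.**

## I. Introduction

Suppose that a signal $\mathbf x\in\mathbb R^n$ is observed through
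$$\mathbf y=A\mathbf x+\mathbf w,$$
where $A$ is a random $m\times n$ matrix. The signal and the noise $\mathbf w$ are arbitrary but do not depend on $A$. As in the i.i.d. $N(0,1/m)$ ensemble, we impose the power constraint
$$\mathbf E\|A\mathbf v\|^2\le\|\mathbf v\|^2\quad\text{for all }\mathbf v. \tag{1}$$
The signal model is a union $\mathcal M$ of $N$ affine subspaces of dimension at most $d$. We write $\rho_{\mathcal M}(\mathbf x)$ for the distance from $\mathbf x$ to $\mathcal M$, and $\rho_k(\mathbf x)$ for its distance to the $k$-sparse vectors.

Reeves [1] showed that, for Gaussian $A$ and $m>d$, least squares over $\mathcal M$ has squared error of order $s_{m,d,N}(\rho_{\mathcal M}^2(\mathbf x)+\|\mathbf w\|^2)$. The constant $s_{m,d,N}$ is explicit and does not involve $n$, and one ensemble serves every model. He asked how closely efficient methods can approach these limits. This paper addresses the sensing half of that question.

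One line of work replaces the Gaussian matrix by a fast transform [2]–[5]. These constructions apply to arbitrary models. To our knowledge, none attains $O(n)$ time with $O(d+\log N)$ rows throughout the range of $d$ and $N$.

A second line uses sparse matrices. These attain the optimal number of rows for vectors that are sparse in the standard basis [6], [7]. For general unions, the results of [8] need incoherence to keep the matrix sparse, and they lose logarithmic factors. There are also obstructions. The restricted isometry property of order $k$ forces $\Omega(\min\{k,n/m\})$ nonzeros per column [9]. The kernel of a random bounded-degree matrix even contains vectors that are very nearly sparse [10].

We avoid these obstructions by allowing least squares to make a large error. With our matrix, that error is a sparse vector plus a remainder that obeys the Gaussian bound. A few independent measurements then remove the sparse vector. The result is a real-valued counterpart of linear-time encodable codes [11], [12]. Table I compares it with earlier work.

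TABLE I. Stable recovery with a bounded constant.

| matrix | model | rows | time to apply |
|---|---|---|---|
| Gaussian [1] | any union | $O(d+\log N)$ | $O(mn)$ |
| randomized Hadamard [3] | any union | $(d+\log N)\,\mathrm{polylog}\,n$ | $O(n\log n)$ |
| sparse [7] | $k$-sparse vectors | $O(k\log(n/k))$ | $O(n\log(n/k))$ |
| Theorem 1 | any union | $O(d+\log N)$ | $O(n)$ |

## II. Main Result

A matrix has *cost* at most $T$ if it is a product of two matrices with at most $T$ nonzero entries in total. It can then be applied in $2T$ real arithmetic operations. The decoder knows the random choices made in constructing the matrix. Define
$$\kappa(\delta,\alpha)=\max\Big\{1-\sqrt\delta-\sqrt{2\alpha},\ (1-\delta)\exp\Big(-1-\frac{\alpha}{1-\delta}\Big)\Big\}.$$

**Theorem 1.** *For every $\eta\in(0,1)$ and $B\ge1$ there is a constant $K$ with the following property. For all $n\ge m\ge K$ there is a random $m\times n$ matrix $A$ that satisfies (1), has cost at most $Kn$, and has at most $Kn\log(en/m)$ nonzero entries. For every model $\mathcal M$ with*
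$$d\le(1-1/B)m,\qquad \log N\le Bm, \tag{2}$$
*there is a decoder such that, for each $\mathbf x$ and $\mathbf w$,*
$$\|\hat{\mathbf x}-\mathbf x\|\le\frac{1+\eta}{\kappa}\big(\rho_{\mathcal M}(\mathbf x)+2\|\mathbf w\|\big),\qquad \kappa=\kappa\Big(\frac dm,\frac{\log N}m\Big), \tag{3}$$
*with probability at least $1-\eta$. The decoder solves one least squares problem over $\mathcal M$ and then performs at most $Kn$ further operations.*

Some remarks are in order.

- The distribution of $A$ depends only on $n,m,\eta,B$.
- The constant of [1] satisfies $s_{m,d,N}\ge\frac{m+1}{m-d+1}N^{2/(m-d)}$. Hence
$$\kappa^{-2}\le e^2\Big(\frac m{m-d}\Big)^2N^{\frac2{m-d}}\le\frac{15m}{m-d}\,s_{m,d,N}.$$
In particular, the exponent of $N$ is unchanged.
- The coefficient of $\rho_{\mathcal M}(\mathbf x)$ in (3) tends to $1+\eta$ as $(d+\log N)/m\to0$.
- The failure probability is an arbitrarily small constant, whereas in [1] it is exponentially small. We have not optimized $K$.

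The correction step is supplied by the next result.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $K$ such that, for all $1\le k\le n$, there is a random matrix $R$ satisfying (1) with at most $Kk\log(en/k)$ rows, at most $K\log(en/k)$ nonzeros per column, and cost at most $Kn$. A decoder using $Kn$ operations maps $R\mathbf v+\mathbf w$ to $\hat{\mathbf v}$ so that, for each $\mathbf v$ and $\mathbf w$, with probability at least $1-\varepsilon$,*
$$\|\hat{\mathbf v}-\mathbf v\|\le(1+\varepsilon)\rho_k(\mathbf v)+\varepsilon\|\mathbf w\|.$$

If no explicit stability constant is required, a classical construction removes (2) and reaches the threshold $m>d$ itself.

**Theorem 3.** *For all $m,N$ and $\eta\in(0,1)$ there is a finite $C$ such that, for every $n\ge m$, some random $m\times n$ matrix satisfies (1), can be applied in $cn$ operations with $c$ absolute, and has the following property. For each union $\mathcal M$ of $N$ affine subspaces of dimension less than $m$, and each $\mathbf x,\mathbf w$, least squares over $\mathcal M$ has error at most $C(\rho_{\mathcal M}(\mathbf x)+\|\mathbf w\|)$ with probability at least $1-\eta$.*

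We give three applications of Theorem 1. Each assumes $K\le m\le n$.

### A. Sparsity in an arbitrary dictionary

Combinations of $k$ atoms from a dictionary of size $p$ form a model with $d\le k$ and $N\le(ep/k)^k$. Thus $O(k\log(ep/k))$ measurements, taken in $O(n)$ time, give stable recovery. The dictionary may be arbitrarily coherent, and the encoder need not know it.

### B. Optimal phase transitions

Let $k/n$ tend to a limit in $(0,1)$, and let $m/n$ tend to a larger limit. Then (2) holds for $k$-sparse signals in any fixed basis. The threshold of Wu and Verdú [13] is therefore attained with a bounded average number of nonzeros per column.

For supports that are rooted subtrees of a binary tree, $N\le4^k$. Here any fixed ratio $m/k>1$ suffices, whatever the value of $n$.

### C. Universal scalar quantization

The vectors with at most $d$ distinct entries form a model with $N\le d^n$. For this model, $\rho^2_{\mathcal M}(\mathbf x)$ is the distortion of the best $d$-level scalar quantizer. For fixed $d$ and fixed $m/n$, the quantizer bound of [1] therefore holds, up to a constant, for a matrix with $O(n)$ nonzeros.

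## III. Recovery up to a sparse error

This section bounds $\rho_k(\mathbf v)$ in terms of the measurements of $\mathbf v$. The bounds are uniform over a union $\mathcal U=E_1\cup\dots\cup E_N$ of linear subspaces of dimension at most $m$. Throughout, $0\le k<m$.

For a set $H$ of $k$ coordinates, let $E_{i,H}$ be the image of $E_i$ when the coordinates in $H$ are set to zero. Let $Z_{i,H}$ be an orthonormal basis matrix of $E_{i,H}$, divided by $\sqrt m$. For $\gamma\in(0,1)$, the *net points* of $E_{i,H}$ are the vectors $\gamma Z_{i,H}\mathbf c$ with $\mathbf c$ integral and norm at most $2$. By comparing volumes, there are at most $(11/\gamma)^m$ of them.

Our matrices can have large operator norm on $E_{i,H}$, so we approximate by random rounding, following [14].

**Lemma 1.** *For every unit vector $\mathbf t\in E_{i,H}$ and every matrix $P$ with $n$ columns, some net point $\mathbf t'$ satisfies*
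$$\|\mathbf t-\mathbf t'\|\le\gamma,\qquad\|P(\mathbf t-\mathbf t')\|\le\gamma\|PZ_{i,H}\|_F,\qquad\|\mathbf t-\mathbf t'\|_4^4\le1/m.$$

*Proof.* Write $Z=Z_{i,H}$ and $\mathbf t=\gamma Z\mathbf c$. Round the entries of $\mathbf c$ to adjacent integers, independently and without bias. The errors are bounded by $1$, which gives the first inequality. Their variances are at most $1/4$, so
$$\mathbf E\|P(\mathbf t-\mathbf t')\|^2\le\tfrac14\gamma^2\|PZ\|_F^2,\qquad \mathbf E\|\mathbf t-\mathbf t'\|_4^4\le\tfrac14\sum_j\|Z_j\|^4\le\frac1{4m},$$
where the $Z_j$ are the rows of $Z$. Each of the other two inequalities thus fails with probability at most $1/4$. □

We also use a dichotomy in the spirit of [15]. Scale $\mathbf v\in E_i$ so that $\rho_k(\mathbf v)=1$; vectors with $\rho_k(\mathbf v)=0$ will need no argument. Write $\mathbf v=\mathbf f+\mathbf t$, where $\mathbf f$ consists of the $k$ largest entries, on a set $H$. Then $\mathbf t$ is a unit vector in $E_{i,H}$. Given $\Lambda\ge2$, one of two cases occurs.

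- *Flat case:* $\|\mathbf t\|_\infty^2\le\Lambda/(k+1)$. The point supplied by Lemma 1 then obeys
$$\|\mathbf t'\|\ge1-\gamma,\qquad\|\mathbf t'\|_4^4\le16\Lambda/(k+1). \tag{4}$$
- *Steep case:* $k+1>\Lambda$, and all $k$ entries of $\mathbf f$ on $H$ have square greater than $\Lambda/(k+1)$.

### A. Sparse Gaussian matrices

Let $Q$ be an $m\times n$ matrix with independent entries. Each entry is $N(0,1/(pm))$ with probability $p=\min\{1,D/(k+1)\}$ and is zero otherwise.

**Lemma 2.** *Given $\varepsilon$ and $B$, there are $\theta_0>0$ and $D_0$ for which the following holds. Suppose that $m,D\ge D_0$, that $k$ and $\log\binom nk$ are at most $\theta_0m$, that $\dim E_i\le d+1$, and that (2) holds. Then, with probability at least $1-\varepsilon$,*
$$\|Q\mathbf v\|\ge(\kappa-\varepsilon)\rho_k(\mathbf v)\quad\text{for all }\mathbf v\in\mathcal U.$$

*Proof.* In the range (2), the function $\kappa$ is uniformly continuous, at most $1$, and bounded away from zero. Fix a small $\zeta>0$ depending on $\varepsilon$ and $B$. Let $Y=\sqrt m\,Q$, with rows $\mathbf a_b$. For a large constant $L$, put
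$$[\mathbf z]^2=\frac1m\sum_{b=1}^m\min\{z_b^2,L^2\}.$$
The functional $[\cdot]$ satisfies the triangle inequality, and $\|Q\mathbf v\|\ge[Y\mathbf v]$.

*Step 1: the dense Gaussian case.* Fix $H$ and a subspace $V\subset\mathbb R^m$ of dimension at most $k$. Let $G$ be an $m\times n$ standard Gaussian matrix. We claim that, if $L$ and $m$ are large and $\theta_0\le L^{-2}$, then with probability at least $1-\zeta$,
$$[G\mathbf t+\mathbf z]\ge(\kappa-\zeta)\|\mathbf t\|\quad\text{for all }\mathbf z\in V,\ \mathbf t\in\textstyle\bigcup_iE_{i,H},\ \|\mathbf t\|\le2. \tag{5}$$

We may assume that the left side is at most $2$. Then the entries exceeding $L$ in magnitude lie in a set $J$ of size $\lfloor4m/L^2\rfloor$. Hence $\sqrt m\,[G\mathbf t+\mathbf z]$ is at least the norm of the projection of $G\mathbf t$ onto $(V+\mathbb R^J)^\perp$. This space has dimension at least $(1-5/L^2)m$.

An $a\times b$ standard Gaussian matrix with $a\ge b\ge2$ satisfies [16], [17, Prop. A.3]
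$$\mathbf P[\sigma_{\min}\le\sqrt a-\sqrt b-u]\le e^{-u^2/2},\qquad \mathbf P[\sigma_{\min}\le u]\le\Big(\frac{e\sqrt a\,u}{a-b+1}\Big)^{a-b+1}.$$
Apply these with $b=\max\{d+1,2\}$ and take a union bound over $i$ and $J$. The number of sets $J$ is at most $e^{c_Lm}$, where $c_L\to0$ as $L\to\infty$. The two bounds give the two terms in $\kappa$, and (5) follows by uniform continuity.

*Step 2: rounding.* Let $\zeta_1=\zeta^2/L^2$. If $\|Z\|_F\le2$, then $\mathbf E\|Z^T\mathbf a_b\|^2\le4$. The probability that more than $\zeta_1m$ rows have $\|Z^T\mathbf a_b\|>u$ is therefore at most $2^m(4/u^2)^{\zeta_1m}$, for $u\ge2$.

Choose $u=L_1$ so that the sum of these probabilities over the at most $e^{(B+1)m}$ matrices $Z_{i,H}$ is at most $e^{-m}$. Set $\gamma=\zeta_1/L_1$. Then choose $u=L_2$ so that the same holds for all net points, viewed as one-column matrices. Assume from now on that none of these exceptional events occurs.

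Apply Lemma 1 with $P$ consisting of the rows of $Y$ for which $\|Z_{i,H}^T\mathbf a_b\|\le L_1$. This gives $\|P(\mathbf t-\mathbf t')\|\le\zeta_1\sqrt m$. Consequently,
$$[Y(\mathbf t-\mathbf t')]\le2\zeta,\qquad|\langle\mathbf a_b,\mathbf t\rangle|\le L_2+1\ \text{ for all but }3\zeta_1m\text{ rows}. \tag{6}$$

*Step 3: the steep case.* We use the small-ball method [18]. Take $\Lambda=400(L_2+3)^2$ and $D\ge80$, so that $kp\ge40$.

By Chebyshev's inequality, a row has at least $kp/2$ nonzeros in $H$ with probability at least $0.9$. Given such a pattern, $\langle\mathbf a_b,\mathbf f\rangle$ is centered Gaussian with variance at least $\Lambda/4$. Thus
$$\mathbf P\big[|\langle\mathbf a_b,\mathbf f\rangle|>L_2+3\big]\ge0.8.$$
For fixed $H$, these events are unions of two halfspaces in $\mathbb R^k$, so they form a class of VC dimension $O(k)$. Apply the Vapnik–Chervonenkis inequality and a union bound over $H$. If $\theta_0$ is small, then with probability $1-e^{-\Omega(m)}$ every such event occurs in at least $m/2$ rows.

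By (6), at least $m/4$ rows then have $|\langle\mathbf a_b,\mathbf v\rangle|\ge2$. Hence $\|Q\mathbf v\|\ge1\ge\kappa$.

*Step 4: the flat case.* Fix $H$, condition on the columns of $Y$ in $H$, and let $V$ be their span. Then $\mathbf z=Y\mathbf f$ lies in $V$. The other columns keep their distribution.

Classify the vectors of $V$ by clipping each entry to $[-L-L_2,L+L_2]$ and rounding it down to a multiple of $\zeta$. Choose one representative in $V$ from each class, and let $\mathbf z'$ represent $\mathbf z$. If $|u|\le L_2$, then $\min\{|u+z_b|,L\}$ changes by at most $\zeta$ when $z_b$ is replaced by $z'_b$. All but $\zeta_1m$ entries of $Y\mathbf t'$ are at most $L_2$ in magnitude. Together with (6), this gives
$$\|Q\mathbf v\|\ge[Y\mathbf t'+\mathbf z']-4\zeta. \tag{7}$$

Let $\mathcal T$ be the set of pairs $(\mathbf t',\mathbf z')$ in which $\mathbf z'$ is a representative and $\mathbf t'$ is a net point of some $E_{i,H}$ satisfying (4). We may assume that $\mathcal T$ is nonempty. We have $|\mathcal T|\le e^{\Gamma m}$ for a constant $\Gamma\ge1$ that does not depend on $D$. Put
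$$F(Y)=\min_{\mathcal T}\,[Y\mathbf t'+\mathbf z']^2.$$
By (5), $\mathbf EF(G)\ge\kappa^2-5\zeta$.

We transfer this bound to $Y$ by Lindeberg's method; see [19], [20] for its use in compressed sensing. If $p=1$ there is nothing to transfer, so assume $p<1$. With $\beta=\Gamma/\zeta$, let
$$F_\beta(Y)=-\frac1{\beta m}\log\sum_{\mathcal T}\exp\big(-\beta m[Y\mathbf t'+\mathbf z']^2\big).$$
Then $F-\zeta\le F_\beta\le F$. Replace the rows of $Y$ by Gaussian rows, one at a time. The part of $F_\beta$ that depends on row $b$, with value $\mathbf a$, is
$$-\frac1{\beta m}\log\sum_{\mathcal T}\nu(\mathbf t',\mathbf z')\,\psi\big(\langle\mathbf a,\mathbf t'\rangle+z'_b\big),\qquad\psi(u)=e^{-\beta\min\{u^2,L^2\}},$$
where $\nu$ is a probability distribution determined by the other rows.

The sum lies in $[e^{-\beta L^2},1]$, and on this interval the logarithm can be approximated uniformly by a fixed polynomial. The expected $q$-th power of the sum is an average of quantities
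$$\mathbf E\prod_{l=1}^q\psi\big(\langle\mathbf a,\mathbf t^l\rangle+z_b^l\big).$$
The test function here is bounded and Lipschitz, with constants depending only on $q,\beta,L$. The vector $(\langle\mathbf a,\mathbf t^l\rangle)_{l\le q}$ is a sum of independent terms, one for each coordinate outside $H$. Their first three moments agree with those for a Gaussian row. By (4), their fourth moments sum to at most
$$\frac3p\cdot q^2\cdot\frac{16\Lambda}{k+1}=\frac{48q^2\Lambda}{D},$$
and the same bound holds for a Gaussian row.

Smooth the test function and replace the terms one at a time. This shows that the difference between the sparse and Gaussian expectations tends to zero as $D\to\infty$, uniformly over all the pairs involved. For $D\ge D_0$, each row replacement therefore changes $\mathbf EF_\beta$ by at most $\zeta/m$. It follows that $\mathbf EF(Y)\ge\kappa^2-7\zeta$.

Changing one row changes $F$ by at most $L^2/m$. By McDiarmid's inequality, $F(Y)\ge\kappa^2-8\zeta$ except with probability $e^{-2\zeta^2m/L^4}$. If $\theta_0\le\zeta^2/L^4$, we may take a union bound over $H$. Then (7) gives $\|Q\mathbf v\|\ge\kappa-\sqrt{8\zeta}-4\zeta\ge\kappa-\varepsilon$. □

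### B. A preliminary hashing step

Let $\ell=\log(en/m)$. The correction step can afford $k=\lfloor\theta m/\ell\rfloor$ for a small constant $\theta$, because
$$k\log(en/k)\le\theta m\big(2+\log(1/\theta)\big). \tag{8}$$
The left side is read as zero when $k=0$. For this $k$, the matrix $Q$ can have order $n\ell$ nonzeros. To obtain linear cost, we first reduce the ambient dimension.

A *hash matrix* has independent columns, each with a single nonzero entry in a uniformly random row [21]. It is *signed* if these entries are random signs and *Gaussian* if they are $N(0,1)$. Let $S$ be $s^{-1/2}$ times a stack of $s$ independent signed hash matrices, each with $n_1=s^3\lceil\sqrt{nm}\rceil$ rows. Thus $S$ has $n'=sn_1$ rows and $sn$ nonzeros.

**Lemma 3.** *Fix $\varepsilon\in(0,1)$, $B$ and $0<\theta\le2^{-10}$, and let $s$ and $m$ be sufficiently large in terms of these. Let $n\ge m$, $\log N\le Bm$ and $k=\lfloor\theta m/\ell\rfloor$. Then, with probability at least $1-\varepsilon$,*
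$$\rho_k(S\mathbf v)\ge(1-\varepsilon)\rho_k(\mathbf v)\quad\text{for all }\mathbf v\in\mathcal U.$$

*Proof.* Set
$$\gamma=\varepsilon/7,\quad\Lambda=72,\quad\Gamma=B+3+\log(12/\gamma),\quad\Gamma'=\Gamma+64,\quad j_0=\lceil13\Gamma'/\theta\rceil(k+1).$$
None of these depends on $s$. By (8), there are at most $e^{(\Gamma-1)m}$ matrices $Z_{i,H}$ and net points in total.

*Step 1: cross terms.* Fix a matrix $Z$ with rows $Z_1,\dots,Z_n$ and $\|Z\|_F\le2$. Write $j\to b$ if $S_{bj}\ne0$. Define the *load* and the *cross term* of row $b$ by
$$\lambda_b=\frac1s\sum_{j\to b}\|Z_j\|^2,\qquad c_b=\|(SZ)_b\|^2-\lambda_b.$$
The loads sum to $\|Z\|_F^2$. Given the positions of the nonzeros, the $c_b$ are independent and centered, with variances
$$\sigma_b^2=\frac2{s^2}\sum_{\substack{j\ne j'\\ j,j'\to b}}\langle Z_j,Z_{j'}\rangle^2,\qquad\text{and}\qquad\sum_b\mathbf E\sigma_b^2\le\frac{2\|Z\|_F^4}{n'}. \tag{9}$$

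Let $W=n'/m$ and $X_b=mW^{1/3}c_b$. Call row $b$ *bad for $Z$* if $|X_b|>1$. Define $g(u)=e^u$ for $|u|\le1$ and $g(u)=W^{1/3}$ otherwise. Since $g(u)\le1+u+2W^{1/3}u^2$, for either sign we have
$$\mathbf E\prod_bg(\pm X_b)\le\mathbf E\prod_b(1+2m^2W\sigma_b^2)\le\prod_b(1+2m^2W\,\mathbf E\sigma_b^2)\le e^{64m}.$$
For the middle inequality, expand the product. All coefficients are nonnegative. A term vanishes if it sends one coordinate to two rows of the same hash matrix, and otherwise its indicators are independent.

By Markov's inequality, except with probability $2e^{-\Gamma m}$,
$$\Big|\sum_{b\text{ not bad}}X_b\Big|+\frac{\log W}3\cdot\#\{\text{bad rows}\}\le\Gamma'm.$$
Since $\log W\ge\ell/2$, at most $6\Gamma'(k+1)/\theta$ rows are bad. Since $W\ge s^4$, every set $J$ that contains the bad rows and has $|J|\le j_0+sk$ satisfies
$$\Big|\|(SZ)_{J^c}\|_F^2-\sum_{b\notin J}\lambda_b\Big|\le\frac{\Gamma'm+j_0+sk}{ms^{4/3}}\le\gamma \tag{10}$$
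when $s$ is large. By a union bound, these conclusions hold for all $Z_{i,H}$ and all net points, except with probability $2e^{-m}$.

*Step 2: loads of flat vectors.* Let $\mathbf t'\in E_{i,H}$ be a net point satisfying (4). Its entries with square above $a=16\Lambda/(\gamma(k+1))$ carry energy at most $\gamma$.

Condition on the set $J_H$ of at most $sk$ rows hit by $H$, and fix a set $J$ of $j_0$ rows. Put $X=n_1/(k+1)\ge s^3\sqrt{n/m}$. The load that the remaining entries of $\mathbf t'$ place on $J\cup J_H$ is a sum of independent terms in $[0,a/s]$. For large $s$, its mean is at most $8/X$. By the Chernoff bound, it exceeds $\gamma$ with probability at most
$$\big(8e/(\gamma X)\big)^{\gamma s/a}\le X^{-\gamma^2s(k+1)/(32\Lambda)}.$$
There are at most $(esX)^{j_0}\le X^{2j_0}$ choices of $J$, and $(k+1)\log X\ge\theta m/2$. For large $s$, the total over $J$ is at most $e^{-\Gamma m}$.

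Thus, except with probability $e^{-m}$, every such $\mathbf t'$ places load at most $2\gamma$ on every set $J\cup J_H$ with $|J|\le j_0$.

*Step 3: expansion.* Suppose that $k\ge1$, and reveal one at a time the $sk$ nonzeros in the columns of a $k$-set $H$. Each lands in an occupied row with probability at most $k/n_1\le\sqrt{\theta k/n}$. If at most $sk/4$ do so, then at least $sk/2$ rows contain exactly one of them. The probability that this fails for some $H$ is at most
$$(en/k)^k\,2^{sk}(k/n_1)^{sk/4}\le(en/k)^{k(1-s/8)}\le e^{1-s/8}.$$

*Step 4: conclusion.* The failure probabilities above sum to at most $\varepsilon$. Outside these events, take $\mathbf v=\mathbf f+\mathbf t$ with $\rho_k(\mathbf v)=1$.

Apply Lemma 1 with $P$ consisting of the rows of $S$ that are not bad for $Z_{i,H}$. By (10), $\|P(\mathbf t-\mathbf t')\|\le2\gamma$. Let $J$ consist of the rows bad for $Z_{i,H}$, the rows bad for $\mathbf t'$, and the positions of the $k$ largest entries of $S\mathbf v$. Then $|J|\le j_0$ and $\rho_k(S\mathbf v)\ge\|(S\mathbf v)_{J^c}\|$.

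In the flat case, we also discard $J_H$, which removes $S\mathbf f$. By (10) and Step 2,
$$\rho_k(S\mathbf v)\ge\sqrt{(1-\gamma)^2-3\gamma}-2\gamma\ge1-7\gamma.$$

In the steep case, Step 3 gives $sk/2$ entries of $S\mathbf f$ with square above $\Lambda/(s(k+1))$. For large $s$ we have $j_0\le sk/4$, so $\|(S\mathbf f)_{J^c}\|^2\ge\Lambda/8=9$. By (10),
$$\|(S\mathbf t)_{J^c}\|\le\sqrt{(1+\gamma)^2+\gamma}+2\gamma\le2.$$
Hence $\rho_k(S\mathbf v)\ge1$. □

## IV. Recovery of the whole signal

### A. Proof of Theorem 2

We locate the large entries and then estimate them. This division, with Gaussian multipliers in the first part, follows Nakos and Song [7]. The second part is a variant of Price's set query algorithm [22]. We locate in two levels in order to make the cost linear.

Let $C$ be a large integer depending on $\varepsilon$, and put
$$q=200Ck,\qquad n_2=3\big\lceil\sqrt{(n+q)q}\,\big\rceil,\qquad r=\lceil2\log(e^2n_2/q)\rceil\ge4.$$

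A *locating block* first applies a Gaussian hash matrix with $n_2$ rows, which we call buckets. It then applies $r^{-1/2}$ times a stack of $r$ Gaussian hash matrices with $q$ rows each. The matrix $R$ consists of five locating blocks and two signed hash matrices with $Cq$ rows each, all independent.

The bounds on rows, sparsity and cost follow from $r=O(\log(en/k))$ and $n_2r=O(n+q)$. We have $\mathbf E\|R\mathbf v\|^2=7\|\mathbf v\|^2$. Dividing by $\sqrt7$ gives (1) and only rescales the noise, so we analyze the unnormalized matrix. Put $\mathcal E=\rho_k^2(\mathbf v)+\|\mathbf w\|^2$.

In each locating block, call the $rq/100$ measurements of largest magnitude *loud*. Mark a bucket if at least half of its $r$ measurements are loud. Let $I$ be the set of coordinates whose buckets are marked in at least four blocks.

*The set $I$ is small.* For a fixed set of $rq/100$ rows, a bucket has at least half of its measurements there with probability at most $(e/50)^{r/2}$. A given block therefore marks $q$ or more buckets with probability at most
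$$2^{rq}(en_2/q)^q(e/50)^{rq/2}\le e^{-q}.$$
Given a set of $q$ buckets in each block, a coordinate lands in at least four of these sets with probability at most $5(q/n_2)^4$. A union bound over the five sets and over $5q$ coordinates gives $(e^2nq^2/n_2^3)^{5q}\le e^{-q}$. Thus $|I|\le5q$, except with probability $6e^{-q}$.

*The set $I$ misses little energy.* Let $H$ index the $k$ largest entries of $\mathbf v$. In each block, at most $rq/200$ measurements involve $H$, and the others have expected total energy at most $\mathcal E$. Except with probability $5C^{-1/4}$, that energy is at most $C^{1/4}\mathcal E$ in all five blocks. In that event, every measurement of magnitude above $\tau/\sqrt r$ is loud, where $\tau^2=C^{-3/4}\mathcal E/k$.

Call $i\in H$ *faint* in a block if more than half of its bucket's measurements have magnitude at most $\tau/\sqrt r$. Condition on the first level, and let $z$ be the value in that bucket. The $r$ measurements are then independent. Each is this small with probability at most $\tau/|z|$, because $z$ enters it with its own Gaussian multiplier. So $i$ is faint with conditional probability at most
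$$\min\{1,(4\tau/|z|)^{r/2}\}\le\min\{1,(4\tau/|z|)^2\}.$$
If $v_i\ne0$, the density of $z$ is at most $1/(\sqrt{2\pi}|v_i|)$. Integrating shows that $i$ is faint with probability at most $7\tau/|v_i|$. It is therefore faint in two or more blocks with probability at most $490\tau^2/v_i^2$.

The expected energy of such coordinates is at most $490k\tau^2=490C^{-3/4}\mathcal E$. On the event above, all other coordinates of $H$ lie in $I$. For large $C$ we conclude that, with probability at least $1-\varepsilon/2$,
$$|I|\le5q,\qquad\|\mathbf v_{I^c}\|^2\le\rho_k^2(\mathbf v)+\varepsilon^2\mathcal E/2.$$

*Estimation.* Condition on such an $I$. View each $i\in I$ as an edge joining its rows in the two signed hash matrices, and let $\mu=|I|/(Cq)\le5/C$.

The expected number of cycles is at most $\sum_{j\ge1}\mu^{2j}\le2\mu^2$. By counting paths, the component of a given edge has at most $2\sum_{j\ge0}\mu^j\le4$ vertices in expectation. By symmetry, it contains any given row with probability at most $4/(Cq)$.

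Suppose that the graph is a forest, and root each tree without reference to the signs. For each edge $i$, there is a signed sum of the measurements in the subtree below $i$ in which $v_i$ has coefficient one and all other coordinates of $I$ cancel. Let $\hat v_i$ be this sum, and set $\hat{\mathbf v}=0$ outside $I$.

The error $\hat v_i-v_i$ is the same signed sum of entries of $\mathbf e$, where $\mathbf e$ is the part of $R\mathbf v_{I^c}+\mathbf w$ in these two matrices. The vector $\mathbf e$ is independent of the graph and its signs. Given the graph, the coefficients of the sum are pairwise uncorrelated. Therefore
$$\mathbf E\big[\|\hat{\mathbf v}-\mathbf v_I\|^2\,\mathbf 1(\text{forest})\big]\le4\mu\,\mathbf E\|\mathbf e\|^2\le4\mu\big(2\|\mathbf v_{I^c}\|^2+\|\mathbf w\|^2\big).$$
For large $C$, Markov's inequality gives $\|\hat{\mathbf v}-\mathbf v\|^2\le\rho_k^2(\mathbf v)+\varepsilon^2\mathcal E$ with overall probability at least $1-\varepsilon$. This implies the stated bound.

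Selecting the loud rows, marking buckets, listing $I$, and forming the sums from the leaves upward each take $O(n+Cq)$ operations. □

### B. Proof of Theorem 1

*Construction.* Let $\varepsilon$ be small in terms of $\eta$ and $B$. Put $m_1=m-\lfloor\varepsilon m\rfloor$ and $\ell=\log(en/m_1)$. Then (2) holds with $(m_1,2B)$ in place of $(m,B)$, and we use these values in Lemmas 2 and 3. Make the following choices, in order.

1. By (8), choose $\theta\le2^{-10}$ so that, for $k=\lfloor\theta m_1/\ell\rfloor$, the matrix $R$ of Theorem 2 has at most $\lfloor\varepsilon m\rfloor$ rows. If $k=0$, take $R=0$ and $\hat{\mathbf v}=0$.
2. Take $S$ from Lemma 3. It has $n'\le2s^4\sqrt{nm_1}$ rows.
3. Choose a constant $\theta'\le\theta$ so that $k'=\lfloor\theta'm_1/\ell\rfloor$ meets the hypotheses of Lemma 2 in dimension $n'$. This is possible by the calculation in (8), since $n'\le2s^4n$. Let $Q$ be the resulting $m_1\times n'$ matrix, with $D$ a large constant.

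Draw $R,S,Q$ independently. Let $A$ be the stack of
$$A_1=\sqrt{1-\varepsilon}\,QS\qquad\text{and}\qquad A_2=\sqrt\varepsilon\,R,$$
padded with zero rows. Condition (1) holds.

A column of $Q$ has at most $D\ell/\theta'$ nonzeros in expectation. Since $\ell\sqrt{m_1/n}\le2$, the expected numbers of nonzeros in $Q$ and in $QS$ are $O(n)$ and $O(n\ell)$. If either number exceeds $1/\varepsilon$ times its mean, replace $Q$ by zero. This has probability at most $2\varepsilon$ and preserves (1). The bounds on cost and sparsity now hold for every realization, since $\log(en/k)=O(\ell)$ when $k\ge1$.

*Decoder.* Let $\mathbf y_1,\mathbf y_2$ be the two blocks of measurements. Choose $\hat{\mathbf u}\in\mathcal M$ minimizing $\|\mathbf y_1-A_1\mathbf u\|$, breaking ties without reference to the second block. With $\mathbf v=\mathbf x-\hat{\mathbf u}$, we have
$$\varepsilon^{-1/2}(\mathbf y_2-A_2\hat{\mathbf u})=R\mathbf v+\varepsilon^{-1/2}\mathbf w_2.$$
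Apply the decoder of Theorem 2 to this vector, and return $\hat{\mathbf x}=\hat{\mathbf u}+\hat{\mathbf v}$.

*Error.* Let $E_i$ be the linear span of $\mathbf x-\mathcal M_i$, where $\mathcal M_i$ is the $i$-th affine subspace. It has dimension at most $d+1$, and $\mathbf v\in\bigcup_iE_i$.

Apply Lemma 3 to the $E_i$. Then condition on $S$ and apply Lemma 2 to the subspaces $SE_i$. Let $\kappa_1=\kappa(d/m_1,(\log N)/m_1)$. Since $k'\le k$,
$$\|A_1\mathbf v\|\ge\sqrt{1-\varepsilon}\,(\kappa_1-\varepsilon)\rho_{k'}(S\mathbf v)\ge(1-\varepsilon)^{3/2}(\kappa_1-\varepsilon)\rho_k(\mathbf v). \tag{11}$$

Let $\mathbf h$ be the difference between $\mathbf x$ and a closest point of $\mathcal M$. For a fixed unit vector $\mathbf z$, the variances of $\|S\mathbf z\|^2$ and $\|Q\mathbf z\|^2$ are at most $2/n'$ and $3/\min\{m_1,D\}$, respectively; the first bound is (9). By Chebyshev's inequality, $\|A_1\mathbf h\|\le(1+\varepsilon)\rho_{\mathcal M}(\mathbf x)$ with probability at least $1-\varepsilon$. The definition of $\hat{\mathbf u}$ then gives
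$$\|A_1\mathbf v\|\le\|\mathbf y_1-A_1\hat{\mathbf u}\|+\|\mathbf w\|\le(1+\varepsilon)\rho_{\mathcal M}(\mathbf x)+2\|\mathbf w\|. \tag{12}$$

Although $\mathbf v$ may be very large, it is independent of $R$. Theorem 2 therefore applies and yields
$$\|\hat{\mathbf x}-\mathbf x\|\le(1+\varepsilon)\rho_k(\mathbf v)+\sqrt\varepsilon\,\|\mathbf w\|. \tag{13}$$
Inequalities (11)–(13) hold together with probability at least $1-6\varepsilon$. In the relevant range, $\kappa$ is uniformly continuous and bounded away from zero. Hence (3) follows for small $\varepsilon$. □

### C. Proof of Theorem 3

Let $n_0=\min\{n,\lceil24Nm^2/\eta\rceil\}$. If $n_0<n$, first apply a signed hash matrix $S_0$ with $n_0$ rows. For a matrix $U$ with at most $m$ orthonormal columns, we have [23]
$$\mathbf E\|U^TS_0^TS_0U-\mathrm{Id}\|_F^2\le2m^2/n_0.$$
So, with probability at least $1-\eta/3$, the map $S_0$ shrinks no vector of the subspaces $E_i$ above by more than a factor $\sqrt2$.

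Next take a superconcentrator with $n_0$ inputs, $n_0$ outputs and $O(n_0)$ edges [24]. This is a directed acyclic graph in which any $j$ inputs can be joined to any $j$ outputs by vertex-disjoint paths. Give its edges independent Gaussian weights, let each vertex add its weighted inputs, and keep $m$ outputs. Scale the resulting matrix $A'$ so that $\mathbf E\|A'\|_F^2=1$.

Let $U$ be an $n_0\times m$ matrix with orthonormal columns. Then $\det(A'U)$ is a nonzero polynomial in the weights. To see this, choose $m$ independent rows of $U$, and put weight one on disjoint paths from those inputs to the outputs and zero elsewhere.

Thus $\mathbf P[\sigma_{\min}(A'U)\le u]$ decreases to zero as $u\downarrow0$. This probability is upper semicontinuous in $U$, so the convergence is uniform by Dini's theorem. Only finitely many values of $n_0$ occur. Hence some $u=u(m,N,\eta)>0$ makes the probability at most $\eta/(3N)$ for every $U$.

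It follows that $\|A\mathbf v\|\ge u\|\mathbf v\|/\sqrt2$ on $\bigcup_iE_i$ with probability at least $1-2\eta/3$. Least squares satisfies $\|A(\hat{\mathbf x}-\mathbf x)\|\le\|A\mathbf h\|+2\|\mathbf w\|$. By (1), $\|A\mathbf h\|^2\le3\rho^2_{\mathcal M}(\mathbf x)/\eta$ with probability at least $1-\eta/3$. Combining these bounds proves the theorem. □

## V. Discussion

Under (2), stable recovery in an arbitrary union of subspaces needs only a constant amount of sensing work per coordinate. The matrix does not have to preserve distances on the model. It is enough that the vectors it nearly annihilates are close to sparse, because an independent block can then correct them. This step relies on the assumption, emphasized in [1], that the signal and noise do not depend on the matrix.

The minimality of $\hat{\mathbf u}$ is used only in the second inequality of (12). Any method that selects a point of $\mathcal M$ from the first block can be used in its place. After correction, the error is at most $(1+\eta)(\|\mathbf y_1-A_1\hat{\mathbf u}\|+\|\mathbf w\|)/\kappa$, with the same probability.

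Three questions are left open. One is whether the factor $m/(m-d)$ separating our constant from that of [1] can be removed. Another is whether linear cost is compatible with an exponentially small failure probability. The third is whether these matrices admit a fast decoder for every model with a fast projection when $m\gg d+\log N$.
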